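\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\tp}{^{\mathrm t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tG}{\tilde\Gamma}

\title{Conformal curvature and overshoot with application to optimal sequential estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the Cram\'er-Rao bound can be approached by sequential estimation in a multidimensional curved exponential family, when the sample size is of order $K$ and the bias is negligible.
The smallest relative loss is of exact order $K^{-1}$, of exact order $K^{-2}$, or zero, and we find the best constant in each case.
The constant is a conformal curvature at order $K^{-1}$, and the variance of the limiting overshoot of a random walk at order $K^{-2}$.
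The lower bounds assume no particular form of the stopping rule or of the estimator, and explicit procedures attain them.
This replaces the remainder $O(K^{-2})$ in the covariance minimization theorem of Kumon, Takemura and Takeuchi (2011) by its optimal value.
The von Mises-Fisher and hyperboloid models serve as examples.
\end{abstract}

\section{Introduction}

A sequential procedure lets the data decide when sampling ends.
Wolfowitz (1947) showed that the Cram\'er-Rao inequality survives this freedom, with the sample size replaced by its expectation.
Equality is rare.
The efficient plans stop when a linear function of time and of the sufficient statistic hits a fixed level (DeGroot (1959), Winkler and Franz (1979), Stefanov (1986)), and in discrete time the level is usually overshot (Ghosh (1987)).
It is then natural to ask how fast the relative loss against the bound can tend to zero when the expected sample size is about $K\nu(u)$.
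Here $u$ is the parameter, $\nu$ is a positive gauge function, and $K\to\infty$.

For a scalar parameter, Takeuchi and Akahira (1988) found that a suitable stopping rule removes the statistical curvature from the loss of order $K^{-1}$.
Okamoto, Amari and Takeuchi (1991) expressed this loss for a vector parameter by conformal geometry.
Their estimators are smooth functions of the sample mean, and their rules stop near a smooth boundary.
Within that class, Kumon, Takemura and Takeuchi (2011, Theorem 6.1) proved that the loss is $O(K^{-2})$, for a suitable gauge and suitable coordinates, if the model is totally exponential umbilic and has constant mixture curvature.
Kumon, Takemura and Takeuchi (2014) later showed that umbilicity alone implies the required conformal flatness.
They also showed that it characterizes the models which become exponential families when the stopping equation is met exactly.
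These works do not evaluate the remainder $O(K^{-2})$, and they leave open whether other procedures can reduce it or remove it.

We answer these questions for parameters of dimension at least two.
Our main result says that, whenever the loss of order $K^{-1}$ vanishes, the best performance of a stopping time $\tau$ and an estimator $T$ with bias $o(K^{-2})$ is
\begin{align}
\label{eq:main}
E_u[\tau]\,E_u[(T-u)(T-u)\tp]=\Big(1+\frac{V(u)}{K^2}\Big)g(u)^{-1}+o(K^{-2}).
\end{align}
Here $g$ is the Fisher information, and $V(u)$ is the variance of the limiting overshoot of a random walk determined by the model and the gauge.
Optimality is understood after averaging over an arbitrarily small fixed region of parameters.
The competing estimators need no smoothness, and the competing stopping rules need only satisfy $\tau/K\to\nu(u)$ in mean square, uniformly in $u$.
We also prove that the smallest loss of order $K^{-1}$ in the class of Okamoto, Amari and Takeuchi cannot be reduced by leaving that class.
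Together these results show that only three orders of optimal loss occur.

Known results appear below as propositions, and our own as theorems.
Section 2 defines the procedures and their loss.
Section 3 introduces a scalar conformal curvature and solves the equation that it vanishes.
Section 4 shows that this curvature gives the optimal loss of order $K^{-1}$.
Section 5 studies how accurately a random walk can be stopped at a distant level.
Section 6 proves (\ref{eq:main}) and the classification into three orders.
Section 7 contains examples, and Section 8 discusses the scope of the results.

\section{Preliminaries}

Let $X_1,X_2,\dots$ be independent observations from a curved exponential family $M_c$ with log density
\begin{align*}
l(x,u)=\theta^i(u)x_i-\psi(\theta(u)),\qquad x\in\mathbb R^n,\quad u\in U.
\end{align*}
Repeated indices are summed.
The ambient family is full, regular and minimal, and we write $\eta(u)=E_uX_1$.
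The set $U\subset\mathbb R^m$ is bounded, open and connected, and $2\le m\le n$.
We assume that, on a neighborhood of the closure $\bar U$, the map $\theta$ is a smooth embedding and the gauge $\nu$ is smooth and positive.
Boundedness only serves to make constants uniform, and a larger model can be treated through its relatively compact parts.
The coordinate $u$ is the quantity to be estimated.

We put $\partial_a=\partial/\partial u^a$, $l_a=\partial_al$ and $g_{ab}=E_u[l_al_b]$.
Indices are raised and lowered by $g$, so that $l^a=g^{ab}l_b$.
The letter $C$ denotes constants which may change from line to line.
For a function $\phi(x,u)$ which is affine in $x$ and smooth in $u$, we write
\begin{align*}
\phi[t]=\sum_{j=1}^t\phi(X_j,u),
\end{align*}
and $\phi(u')[t]$ when the parameter is replaced by $u'$.
Stopping times and estimators may use auxiliary randomization.
If $\phi,\chi$ have mean zero and $\tau,\tau'$ are integrable stopping times, then the Wald identities and the martingale form of Rosenthal's inequality (Burkholder (1973)) give
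\begin{align}
\label{eq:wald}
&E_u\phi[\tau]=0,\qquad E_u(\phi[\tau]\chi[\tau])=E_u\tau\;E_u(\phi\chi),\\
\label{eq:burk}
&\|\phi[\tau]-\phi[\tau']\|_{2p}\le C_p\|\tau-\tau'\|_p^{1/2},\qquad p\ge1.
\end{align}
The norms are those of $L^p(P_u)$, and $C_p$ does not depend on $u$.

\begin{definition}
A procedure with gauge $\nu$ is a family of stopping times $\tau=\tau_K$ and $\mathcal F_\tau$-measurable estimators $T=T_K\in\mathbb R^m$ such that $\sup_UE_u|T|^2<\infty$ for each $K$, and
\begin{align*}
\sup_{u\in U}E_u(\tau/K-\nu(u))^2\to0\qquad(K\to\infty).
\end{align*}
Its mean sample size, bias and loss are
\begin{align*}
N(u)=E_u\tau,\quad b(u)=E_uT-u,\quad \Delta_K(u)=N\,E_u[(T-u)(T-u)\tp]-g^{-1}.
\end{align*}
It belongs to the class $\mathcal C_j$, $j=1,2$, if $K^j\int\chi\,b\,du\to0$ for every $\chi\in C_c^\infty(U)$.
\end{definition}

Thus $\mathcal C_j$ contains every procedure whose bias is $o(K^{-j})$ locally uniformly.
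The condition on $\tau$ holds when $E_u\tau=K\nu$ and $\Var_u\tau=O(K)$ uniformly, as in the earlier work.
Throughout, $w$ is a nonnegative function in $C_c^\infty(U)$, $G(u)$ is a smooth positive definite matrix, and $|r|_G^2=r\tp Gr$.

On $\mathcal F_\tau$ we have $dP_u/dP_{u_0}=\exp\{l(u)[\tau]-l(u_0)[\tau]\}$.
Let $\Phi(u)$ be $\mathcal F_\tau$-measurable and locally Lipschitz in $u$.
Integration by parts for each outcome and Fubini's theorem give
\begin{align}
\label{eq:diff}
\partial_aE_u\Phi=E_u(\partial_a\Phi+\Phi\,l_a[\tau])
\end{align}
in the sense of distributions, provided that the variables under both expectations are locally bounded in $L^1(P_u)$.
For $\Phi=\tau$ and $\Phi=T$, the same argument along line segments shows that $N$ and $b$ are locally Lipschitz.
We use the inequality of Wolfowitz (1947) in the form of an identity.

\begin{proposition}
Define the residual $\rho^a=T^a-u^a-l^a[\tau]/N$, and let $\partial b$ be the Jacobian matrix of $b$. Then, almost everywhere,
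\begin{align}
\label{eq:wolf}
\Delta_K=N\,E_u[\rho\rho\tp]+(\partial b)g^{-1}+g^{-1}(\partial b)\tp.
\end{align}
Consequently a procedure in $\mathcal C_j$ satisfies
\begin{align}
\label{eq:res}
K^j\int w\tr(G\Delta_K)\,du=K^j\int wN\,E_u|\rho|_G^2\,du+o(1).
\end{align}
\end{proposition}

Indeed, (\ref{eq:wald}) and (\ref{eq:diff}) give $E_u(\rho^al_c[\tau])=\partial_cb^a$, which yields (\ref{eq:wolf}).
An integration by parts then yields (\ref{eq:res}).

\section{Conformal curvature of curved exponential family}

The exponential and mixture connections are
\begin{align*}
\Gamma^{(1)}_{abc}=E_u[(\partial_al_b)l_c],\qquad \Gamma^{(-1)}_{abc}=E_u[(\partial_al_b+l_al_b)l_c],
\end{align*}
and they satisfy $\partial_ag_{bc}=\Gamma^{(1)}_{abc}+\Gamma^{(-1)}_{acb}$.
Following Kumon, Takemura and Takeuchi (2014), we treat the Euler-Schouten curvature as a random variable $h_{ab}$ and split off its trace:
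\begin{align}
\label{eq:gauss}
\partial_al_b=-g_{ab}+\Gamma^{(1)}_{abc}l^c+h_{ab},\qquad h_{ab}=g_{ab}\bar h+k_{ab},\qquad g^{ab}k_{ab}=0.
\end{align}
The variables $\bar h$ and $k_{ab}$ are orthogonal to the constants and to the scores.
The model is \textit{totally $e$-umbilic} when $k_{ab}\equiv0$.
The gauge changes the mixture connection into
\begin{align}
\label{eq:conn}
\tG^a_{bc}=\Gamma^{(-1)a}_{bc}+\delta^a_bs_c+\delta^a_cs_b,\qquad s_a=\partial_a\log\nu.
\end{align}
We write $\tG_{bca}=g_{ad}\tG^d_{bc}$, and take norms and inner products of tensors with respect to $g$.

\begin{definition}
The conformal curvature of the model, the gauge and the coordinate system is
\begin{align*}
\Lambda(u)=\tfrac12|\tG|^2+|k|^2,\qquad |k|^2=E_u[k_{ab}k^{ab}].
\end{align*}
\end{definition}

From (\ref{eq:gauss}) and the duality of the connections we obtain
\begin{align}
\label{eq:dl}
\partial_bl^a=-\delta^a_b-\Gamma^{(-1)a}_{bc}l^c+h^a_b.
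\end{align}
For $f^a=l^a/\nu$ this becomes
\begin{align}
\label{eq:df}
\partial_bf^a=-\delta^a_b\,y+\frac1\nu\big(k^a_b-\tG^a_{bc}l^c\big),\qquad y=y(x,u)=\frac{1-s_cl^c-\bar h}{\nu}.
\end{align}
Note that $E_uy=1/\nu$.
The next theorem gives an explicit form to the conformal flatness of umbilic models found by Kumon, Takemura and Takeuchi (2014).
For level surfaces of a potential, such flatness is due to Uohashi, Ohara and Fujii (2000).

\begin{theorem}
\label{th:lin}
(i) We have $\Lambda\equiv0$ if and only if there are affine functions $y,z^1,\dots,z^m$ of $x$, not depending on $u$, such that
\begin{align}
\label{eq:lin}
l^a(x,u)=\nu(u)\{z^a(x)-u^ay(x)\}.
\end{align}
In that case $y$ is the function in (\ref{eq:df}), $\nu=1/E_uy$ and $u=E_uz/E_uy$.

(ii) The model is totally $e$-umbilic if and only if the functions $l(\cdot,u)-l(\cdot,u')$ span a space $\mathcal L$ of dimension $m+1$.
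For any basis $y,z^1,\dots,z^m$ of $\mathcal L$, the gauge $1/E_uy$ and the coordinates $E_uz/E_uy$ then satisfy (\ref{eq:lin}) on the region where $E_uy>0$.
\end{theorem}

\begin{proof}
We begin with (i).
If $\Lambda\equiv0$, then $\partial_bf^a=-\delta^a_by$.
Given $c$, choose $a\ne c$.
Without summation, $\partial_cy=-\partial_c\partial_af^a=-\partial_a\partial_cf^a=0$.
Hence $y$ and $z^a=f^a+u^ay$ do not depend on $u$.
Conversely, (\ref{eq:lin}) and (\ref{eq:df}) show that $k^a_b-\tG^a_{bc}l^c$ is a multiple of $\delta^a_b$.
By orthogonality this holds for each of the two terms.
The first is traceless, so it vanishes.
For the second we have $\tG^a_{bc}=\delta^a_b\alpha_c$ with some $\alpha_c$, and symmetry in $b,c$ forces $\alpha_c=0$ because $m\ge2$.
Taking expectations gives the formulas for $\nu$ and $u$.

We turn to (ii).
Let $\mathcal L_u$ be the span of $l_1,\dots,l_m$ and $1-\bar h$, which has dimension $m+1$.
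If $k\equiv0$, differentiation of (\ref{eq:gauss}) gives $\partial_c\partial_al_b\equiv g_{ab}\partial_c\bar h$ modulo $\mathcal L_u$.
Symmetry in $a,c$ and contraction with $g^{ab}$ give $(m-1)\partial_c\bar h\equiv0$.
So all derivatives of the generators lie in $\mathcal L_u$.
This space is therefore independent of $u$, and it equals $\mathcal L$.
Conversely, let $\dim\mathcal L=m+1$.
The space contains $l_a$ and $\partial_al_b$, so its elements of mean zero are exactly the combinations of scores.
The variable $k_{ab}$ is such an element and is orthogonal to the scores, so it vanishes.

Finally put $\bar u=E_uz/E_uy$.
The functions $z^a-\bar u^ay$ form a basis of the space of scores.
Differentiating $E_u(z^a-\bar u^ay)=0$ gives
\begin{align*}
E_u[(z^a-\bar u^ay)l_b]=(E_uy)\,\partial_b\bar u^a.
\end{align*}
Thus $\bar u$ has a nonsingular Jacobian, and (\ref{eq:lin}) holds in the coordinates $\bar u$.
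If $\bar u(u)=\bar u(u')$, then $E_u$ and $E_{u'}$ are positive multiples of each other on $\mathcal L$.
For $u\ne u'$ they take opposite signs at $l(\cdot,u)-l(\cdot,u')$, by positivity of the Kullback-Leibler divergence.
Hence $\bar u$ is one-to-one.
\end{proof}

\section{Sequential estimation with nonzero curvature}

Take the expansion of Okamoto, Amari and Takeuchi (1991) for the bias-corrected maximum likelihood estimator, with the rule that stops on the observed information.
The trace of its term of order $K^{-1}$ is $\Lambda/(K\nu)$.
We show that no procedure in $\mathcal C_1$ improves on this value.
We also verify the attainment directly, since their expansion starts from assumed properties of the stopping time.

\begin{theorem}
\label{th:first}
Every procedure in $\mathcal C_1$ satisfies
\begin{align}
\label{eq:first}
\liminf_{K\to\infty}K\int w\tr(g\Delta_K)\,du\ge\int\frac{w\Lambda}{\nu}\,du.
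\end{align}
There is a procedure in $\mathcal C_1$ for which the limit exists and equality holds for every $w$.
\end{theorem}

\begin{proof}
We begin with the inequality. Put
\begin{align*}
\phi_{ab}=k_{ab}-\tfrac12\tG_{bca}l^c,\qquad
Q_a=\phi_a{}^b[\tau]\,l_b[\tau]+(\partial_b\phi_a{}^b)[\tau],\qquad
\beta_a=\tfrac12\tG_{bca}g^{bc}.
\end{align*}
Since $\phi$ has mean zero at every $u$, we have $E_u\partial_b\phi_a{}^b=-E_u(\phi_a{}^bl_b)=\beta_a$.
Hence $E_uQ_a=0$, and
\begin{align}
\label{eq:Q}
\frac{Q_a}{K\nu}=\frac{\phi_a{}^b[\tau]\,l_b[\tau]}{K\nu}+\beta_a+o(1)
\end{align}
in $L^2(P_u)$, uniformly in $u$.
By (\ref{eq:burk}) with $p=2$, we may replace $\tau$ by $\lfloor K\nu\rfloor$ on the right.
The second moments then converge uniformly to those of
\begin{align*}
\hat k_{ab}\zeta^b-\tfrac12\tG_{bca}(\zeta^b\zeta^c-g^{bc}),
\end{align*}
where $\hat k_{ab}$ and $\zeta^a$ are independent centered Gaussian arrays with the covariances of $k_{ab}$ and $l^a$.
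Therefore
\begin{align}
\label{eq:Qnorm}
E_u(Q_aQ^a)/(K\nu)^2\to\Lambda\qquad\text{uniformly on }U.
\end{align}

Put $s^K_a=\partial_a\log N$, and let $\tG_K$ be (\ref{eq:conn}) with $s^K$ in place of $s$.
By (\ref{eq:dl}),
\begin{align*}
N\partial_b\rho^a=\delta^a_b(\tau-N)+\big(\Gamma^{(-1)a}_{bc}+\delta^a_cs^K_b\big)l^c[\tau]-h^a_b[\tau].
\end{align*}
We multiply by $\phi_a{}^b[\tau]$ and take expectations.
Because $k$ is traceless, $\tau-N$ is multiplied only by scores, and $E_u\{(\tau-N)l_c[\tau]\}=Ns^K_c$ by (\ref{eq:diff}).
The other terms are given by (\ref{eq:wald}).
The result is
\begin{align*}
E_u(\partial_b\rho^a\,\phi_a{}^b[\tau])=-\tfrac12\langle\tG,\tG_K\rangle-|k|^2.
\end{align*}
Applying (\ref{eq:diff}) to $\rho^a\phi_a{}^b[\tau]$, we obtain the exact identity
\begin{align}
\label{eq:exact}
E_u(\rho^aQ_a)=\partial_bE_u(\rho^a\phi_a{}^b[\tau])+\tfrac12\langle\tG,\tG_K\rangle+|k|^2.
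\end{align}

Take a sequence of $K$ realizing the lower limit in (\ref{eq:first}), which we may suppose finite.
Then $I_K=\int wE_u|\rho|_g^2\,du=O(K^{-2})$ by (\ref{eq:res}).
We integrate (\ref{eq:exact}) against $w/\nu$.
A nonnegative function with bounded second derivatives satisfies $|\nabla w|^2\le Cw$.
So the divergence term contributes at most $C(KI_K)^{1/2}\to0$ in absolute value.
Since $\log(N/K)\to\log\nu$ uniformly, $\tG_K\to\tG$ in the sense of distributions.
Hence
\begin{align*}
\int\frac w\nu E_u(\rho^aQ_a)\,du\to\int\frac{w\Lambda}\nu\,du.
\end{align*}
Now integrate the expectation of
$(K\nu)^2|\rho|_g^2\ge2\rho^aQ_a-Q_aQ^a/(K\nu)^2$
against $w/\nu$.
With (\ref{eq:Qnorm}) and (\ref{eq:res}), this proves (\ref{eq:first}).

We turn to the attainment.
The affine spaces $\{x:l_a(x,u)=0,\ a=1,\dots,m\}$ cross the model transversally at $\eta(u)$.
So a compact neighborhood of $\eta(\bar U)$ carries a smooth map $F$ with $F(\eta(u))=u$ and $l_a(x,F(x))=0$.
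Let $\hat u_t$ be the value of $F$ at the mean of the first $t$ observations, or a fixed point of $U$ if that mean lies outside the neighborhood.
Choose $0<c_1<\inf_U\nu$ and $c_2>\sup_U\nu$, and define
\begin{align*}
\tau=\inf\{t\ge c_1K:y(\hat u_t)[t]>K\}\wedge\lceil c_2K\rceil,\qquad
T^a=\hat u_\tau^a+\frac{\beta^a(\hat u_\tau)}{K\nu(\hat u_\tau)}.
\end{align*}
Consider the event that $|X_t|\le K^{1/10}$ and $|\sum_{j\le t}(X_j-\eta(u))|\le K^{3/5}$ for all $t\le\lceil c_2K\rceil$.
Its complement has probability $O(K^{-p})$ for every $p$, uniformly in $u$.
The complement is negligible in all moments below, because $T$ and $\tau/K$ are bounded.

On this event $\hat u_t-u=O(K^{-2/5})$ for $c_1K\le t\le\lceil c_2K\rceil$.
We have $E_u\partial_cy=\partial_c(1/\nu)-E_u(yl_c)=0$, and likewise $E_u\partial_ck^a_b=0$.
By Taylor's formula, replacing $u$ by $\hat u_t$ therefore changes $y[t]$ and $k^a_b[t]$ by $O(K^{1/5})$.
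It follows that
\begin{align*}
\tau=K\nu+O(K^{3/5}),\quad y[\tau]=K+O(K^{1/5}),\quad N=\nu E_uy[\tau]=K\nu+O(K^{1/5}).
\end{align*}
Put $\varepsilon=\hat u_\tau-u$.
The trapezoidal rule, (\ref{eq:df}) and $l^c(\hat u_\tau)[\tau]=0$ give
\begin{align*}
0=f^a(\hat u_\tau)[\tau]
&=f^a[\tau]+\tfrac12\{(\partial_bf^a)(u)[\tau]+(\partial_bf^a)(\hat u_\tau)[\tau]\}\varepsilon^b+O(K^{-1/5})\\
&=f^a[\tau]-K\varepsilon^a+\nu^{-1}\phi^a{}_b[\tau]\varepsilon^b+O(K^{-1/5}).
\end{align*}
Solving for $\varepsilon$, we find
$K\nu\rho^a=\phi^a{}_b[\tau]l^b[\tau]/(K\nu)+\beta^a+O(K^{-1/5})$.
By (\ref{eq:Q}), $K\nu\rho^a-Q^a/(K\nu)\to0$ in $L^2(P_u)$, uniformly in $u$.
Thus $Kb=KE_u\rho\to0$ and $KNE_u|\rho|_g^2\to\Lambda/\nu$ uniformly, and (\ref{eq:res}) gives the equality.
\end{proof}

\section{Overshoot of the associated random walk}

In this section $\Lambda\equiv0$, and $y,z$ are given by Theorem \ref{th:lin}.
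Put $Y_t=y[t]$ and $Z_t=z[t]$.
The random walk $Y_t$ is observable and has positive drift $1/\nu$.
Its passage times, overshoots and first ladder height are
\begin{align*}
\sigma(x)=\inf\{t\ge0:Y_t>x\},\qquad O_x=Y_{\sigma(x)}-x,\qquad H=O_0.
\end{align*}
Let $d$ be the largest positive number such that $y\in d\mathbb Z$ almost surely, and let $d=0$ if there is none.
It does not depend on $u$.
We call the walk \textit{regular} if $d>0$ or if the law of $y$ has a nonzero absolutely continuous component.
We quote the following facts from renewal theory and the Wiener-Hopf factorization (see Woodroofe (1982), Siegmund (1985), Asmussen (2003)).

\begin{proposition}
\label{pr:ren}
Let $x\to\infty$, through $d\mathbb Z$ if $d>0$.
Then $O_x$ converges in law, and in total variation if the walk is regular.
The limit has density $P_u(H>r)/E_uH$ on $r>0$ if $d=0$, and masses $dP_u(H\ge jd)/E_uH$ at $jd$, $j\ge1$, if $d>0$.
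With $Y_t^-=\max(-Y_t,0)$, its mean $\omega$ and variance $V$ are
\begin{align}
\omega(u)&=\frac{E_uy^2}{2E_uy}-\sum_{t\ge1}\frac{E_uY_t^-}{t}+\frac d2,\nonumber\\
\label{eq:V}
V(u)&=\frac{E_uy^3}{3E_uy}-\Big(\frac{E_uy^2}{2E_uy}\Big)^2+\sum_{t\ge1}\frac{E_u(Y_t^-)^2}{t}-\frac{d^2}{12}.
\end{align}
\end{proposition}

We also need some bounds which are uniform on $\bar U$.
Chernoff's inequality gives $P_u(Y_t\le x)\le e^{c'x-c''t}$ with $c',c''>0$.
This bounds the expected number of visits of the walk to any unit interval, so that $P_u(O_x>r)\le C\sum_{j\ge0}P_u(y>r+j)$ for $x\ge0$.
Hence there are $c,C_0>0$ such that, for all $x\ge0$,
\begin{align}
\label{eq:unif}
E_ue^{2cO_x}\le C_0,\qquad \|\sigma(x)\|_p\le C_p(1+x),\qquad \|\sigma(x)-\nu x\|_2\le C\sqrt{1+x}.
\end{align}
The last bound uses (\ref{eq:burk}) for $y-1/\nu$.
Chernoff's inequality also shows that the series for $\omega$ and its derivatives converge geometrically.
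So $\omega$ is smooth near $\bar U$.

Stopping a random walk near a target under a convex loss is the generalized parking problem of Woodroofe, Lerche and Keener (1994), whose solution is a first passage rule.
We need the value function for the quadratic loss, and include a short derivation.

\begin{proposition}
\label{pr:park}
For each $u$ there is a function $v$, bounded on every half-line $(-\infty,B]$, such that
\begin{align*}
0\le v(x)\le x^2,\qquad v(x)\le E_uv(x+y),\qquad \liminf_{x\to-\infty}v(x)\ge V(u).
\end{align*}
\end{proposition}

\begin{proof}
Put $x_*=-EH^2/(2EH)$ and $v(x)=E(x+Y_{\sigma(x_*-x)})^2$.
For $x\le x_*$ we have $v(x)=Ev(x+y)$ by the Markov property.
There $v(x)=E(x_*+O_{x_*-x})^2$ is bounded, and it is at least $\Var O_{x_*-x}$.
This variance tends to $V$ as $x\to-\infty$.
When $d>0$, we use here that rounding the level down to $d\mathbb Z$ does not change the variance.

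Let $0=H_0<H_1<\cdots$ be the successive record values of the walk.
Since $E(x+H)^2-x^2=2(x-x_*)EH$, summation over the ladder steps gives
\begin{align*}
v(x)-x^2=J(x),\qquad J(x)=2EH\sum_{j\ge0}E\min(x+H_j-x_*,0).
\end{align*}
The function $J$ is nonpositive and nondecreasing, and it vanishes for $x\ge x_*$.
For such $x$,
\begin{align*}
Ev(x+y)-v(x)=2xEy+Ey^2+EJ(x+y).
\end{align*}
The right side is nondecreasing and vanishes at $x_*$, so it is nonnegative.
\end{proof}

For estimation this bound must be strengthened in two ways.
The target may move with the normalized score, and the stopped position is controlled only through a limit in law.

\begin{theorem}
\label{th:cond}
Fix $u$. Let $\tau/K\to\nu(u)$ in $L^2(P_u)$, let $c_K/K\to1$, and put
\begin{align*}
W_K=(Z_\tau-uY_\tau)/\sqrt K,\qquad R_K=Y_\tau-c_K.
\end{align*}
Suppose that $(W_K,R_K)\to(W,R)$ in law under $P_u$ along a sequence of $K$, and that $E[R^2;|W|\le r]<\infty$ for every $r$.
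Then $\Var(R\mid W)\ge V(u)$ almost surely.
\end{theorem}

\begin{proof}
Let $\chi$ be continuous with compact support and $0\le\chi\le1$, and let $\vartheta$ be bounded and continuous.
It suffices to prove
\begin{align}
\label{eq:cond}
E[\chi(W)(R-\vartheta(W))^2]\ge V\,E\chi(W),
\end{align}
because such $\vartheta(W)$ approximate $E(R\mid W)$ in $L^2(\chi(W)dP)$.

Let $\sigma'=\sigma(c_K-\sqrt K)$ and $W'_K=(Z_{\sigma'}-uY_{\sigma'})/\sqrt K$.
By (\ref{eq:burk}) and (\ref{eq:unif}), $W'_K-W_K\to0$ in probability.
Put $\xi_t=Y_t-c_K-\vartheta(W'_K)$.
Then $\xi_{\sigma'}\to-\infty$ in probability.
Also $\tau<\sigma'$ implies $R_K\le-\sqrt K$.
So the event $D=\{\tau\ge\sigma',\ \xi_{\sigma'}\le0\}$, which belongs to $\mathcal F_{\sigma'}$, has probability tending to one.

Fix $B>0$.
Let $\sigma''$ be the first $t\ge\sigma'$ with $\xi_t>B$, and put $O=\xi_{\sigma''}-B$ and $C_B=\sup_{x\le B}v(x)$.
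On $D$, the process $v(\xi_t)$, $t\ge\sigma'$, is a submartingale.
Up to time $\sigma''$ it is dominated by $C_B+(B+O)^2$.
We apply optional stopping at $\tau\wedge\sigma''$, and use (\ref{eq:unif}) and $(B+O)^2\le4B^2+4O^3/B$.
This gives
\begin{align*}
E[\chi(W'_K)v(\xi_{\sigma'});D]\le{}&E[\chi(W'_K)\min(\xi_\tau^2,C_B)]\\
&+4B^2E[\chi(W'_K);D,\ \tau\ge\sigma'']+C/B.
\end{align*}
If $\tau\ge\sigma''$, then either $\xi_\tau\ge B/2$ or the walk falls by more than $B/2$ from its position at $\sigma''$.
The second event has probability at most $Ce^{-c'B/2}$.
Letting $K\to\infty$ and using Proposition \ref{pr:park}, we obtain
\begin{align*}
V\,E\chi(W)\le{}&E[\chi(W)(R-\vartheta(W))^2]+4B^2E[\chi(W);R-\vartheta(W)\ge B/2]\\
&+CB^2e^{-c'B/2}+C/B.
\end{align*}
Since $E[\chi(W)R^2]<\infty$, the last three terms vanish as $B\to\infty$.
This proves (\ref{eq:cond}).
\end{proof}

\section{Sequential estimation with zero curvature}

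Suppose that $\Lambda\equiv0$, and put $\Sigma=(\nu g)^{-1}$.
Let $\gamma$ be a smooth vector field on $\mathbb R^m$ with compact support which equals $\Sigma\nabla\omega$ on $U$.
We consider the procedure
\begin{align}
\label{eq:proc}
\tau=\inf\{t:Y_t>K\},\qquad \hat u=Z_\tau/Y_\tau,\qquad T=\hat u+K^{-2}\gamma(\hat u).
\end{align}
If $d>0$, we first round $K$ down to a multiple of $d$, which affects none of the limits.
By (\ref{eq:lin}), $\hat u$ solves the likelihood equation whenever it lies in $U$.
Our main theorem states that this procedure is optimal at order $K^{-2}$, simultaneously for all quadratic losses.

\begin{theorem}
\label{th:second}
Suppose that $\Lambda\equiv0$.

(i) For every procedure in $\mathcal C_2$ and all $w$ and $G$,
\begin{align}
\label{eq:second}
\liminf_{K\to\infty}K^2\int w\tr(G\Delta_K)\,du\ge\int wV\tr(Gg^{-1})\,du.
\end{align}

(ii) The procedure (\ref{eq:proc}) belongs to $\mathcal C_2$.
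For it the limit in (\ref{eq:second}) exists, and equality holds for all $w$ and $G$.

(iii) If the walk is regular, then (\ref{eq:proc}) has bias $o(K^{-2})$ locally uniformly, and (\ref{eq:main}) holds at every $u\in U$.
\end{theorem}

\begin{proof}
We begin with (i), using Le Cam's method of local experiments (see van der Vaart (1998)).
Put $\Psi_K(u)=K^2wNE_u|\rho|_G^2$, extended by zero outside $U$.
Let $\pi$ be the normal law $N(0,\kappa I)$ on $\mathbb R^m$, and let $\Sigma_\kappa=(\Sigma^{-1}+\kappa^{-1}I)^{-1}$.
We claim that, at every $u_0$ with $w(u_0)>0$,
\begin{align}
\label{eq:local}
\liminf_{K\to\infty}\int\Psi_K(u_0+q/\sqrt K)\,\pi(dq)\ge\{w\nu V\tr(G\Sigma_\kappa)\}(u_0).
\end{align}
When the integral on the left is integrated over $u_0\in\mathbb R^m$, the result is $\int\Psi_K\,du$.
So (\ref{eq:second}) follows from (\ref{eq:local}) by Fatou's lemma, (\ref{eq:res}) and monotone convergence as $\kappa\to\infty$.

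To prove the claim, take a sequence of $K$ realizing the lower limit, which we may suppose finite.
Write $u_q=u_0+q/\sqrt K$ and $P=P_{u_0}$, and evaluate $w,\nu,G,\Sigma$ at $u_0$.
By (\ref{eq:burk}) and the central limit theorem, $W_K=(Z_\tau-u_0Y_\tau)/\sqrt K$ converges under $P$ to $W\sim N(0,\Sigma)$.
Moreover $Y_\tau/K\to1$ in probability.
For bounded $q=q_K$, Taylor's formula and (\ref{eq:lin}) give, on $\mathcal F_\tau$,
\begin{align}
\label{eq:lan}
\frac{dP_{u_q}}{dP}=L_q(W_K)e^{o_P(1)},\qquad L_q(W)=\exp\{q\tp\Sigma^{-1}W-\tfrac12q\tp\Sigma^{-1}q\}.
\end{align}
By Le Cam's first lemma, $P_{u_q}$ and $P$ are mutually contiguous on $\mathcal F_\tau$.

Put $a_K(q)=N(u_q)/\nu(u_q)$, which is $K(1+o(1))$, and put $\hat W_K=\sqrt K(T-u_0)$.
By (\ref{eq:lin}), the scaled residual $r_q=\sqrt K\,a_K(q)\rho(u_q)$ can be written as
\begin{align}
\label{eq:r}
r_q&=a_K(q)(\hat W_K-q)-KW_K+qY_\tau\\
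&=\sqrt K(Y_\tau T-Z_\tau)+(a_K(q)-Y_\tau)(\hat W_K-q).\nonumber
\end{align}
Uniformly for bounded $q$, we have
\begin{align}
\label{eq:Psi}
\Psi_K(u_q)=(1+o(1))\,w\nu\,E_{u_q}|r_q|_G^2.
\end{align}

The next step is to show that a bounded loss forces $Y_\tau$ to lie within $O_P(1)$ of a nonrandom level.
In two fixed disjoint closed balls choose points $q_1,q_2$, depending on $K$, at which $\Psi_K(u_{q_j})$ is bounded.
This is possible because the integrals in (\ref{eq:local}) are bounded.
Along a subsequence the two points converge to distinct limits.
By (\ref{eq:Psi}) and contiguity, $r_{q_1}$ and $r_{q_2}$ are tight under $P$.
Dividing the first line of (\ref{eq:r}) at $q_1$ by $a_K(q_1)$ shows that $\hat W_K=W_K+o_P(1)$.
Now set
\begin{align*}
&c_K=a_K(q_1),\qquad R_K=Y_\tau-c_K,\qquad \alpha_K(q)=a_K(q)-c_K,\\
&A_K=\sqrt K(Y_\tau T-Z_\tau)-R_K\hat W_K.
\end{align*}
The second line of (\ref{eq:r}) becomes
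\begin{align}
\label{eq:rq}
r_q=A_K+R_Kq+\alpha_K(q)(\hat W_K-q).
\end{align}
In particular $R_K(q_2-q_1)+\alpha_K(q_2)(\hat W_K-q_2)$ is tight.
Take its component along a unit vector orthogonal to $q_2-q_1$.
Since $\hat W_K$ has a nondegenerate normal limit, the numbers $\alpha_K(q_2)$ must be bounded.
Hence $R_K$ is tight, and then so is $A_K$.

Pass to a subsequence along which $(W_K,R_K,A_K)\to(W,R,A)$ in law under $P$.
Suppose that $q_K\to q$ and $\alpha_K(q_K)\to\alpha$ along a further subsequence.
Then (\ref{eq:lan}), (\ref{eq:Psi}), (\ref{eq:rq}) and Fatou's lemma for convergence in law give, along that subsequence,
\begin{align}
\label{eq:fatou}
\liminf\Psi_K(u_{q_K})\ge w\nu\,E\big[L_q(W)\,|A+Rq+\alpha(W-q)|_G^2\big].
\end{align}
We apply this first to $q_1$ and $q_2$.
Since $L_q$ is bounded below on bounded sets, it shows that $R$ and $A$ are square integrable on each set $\{|W|\le r\}$.
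So $\tilde R=R-E(R\mid W)$ and $\tilde A=A-E(A\mid W)$ are defined, and Theorem \ref{th:cond} gives
\begin{align}
\label{eq:RV}
E(\tilde R^2\mid W)\ge V(u_0).
\end{align}

Now fix any $q$ with $\liminf\Psi_K(u_q)<\infty$.
Along a subsequence realizing this lower limit, $r_q$ is tight under $P$.
By (\ref{eq:rq}), $\alpha_K(q)$ is then bounded, and (\ref{eq:fatou}) applies with some $\alpha$.
Centering conditionally on $W$ removes the unknown term $\alpha(W-q)$ and does not increase the expectation.
Therefore, for every $q$,
\begin{align}
\label{eq:center}
\liminf\Psi_K(u_q)\ge w\nu\,E\big[L_q(W)\,|\tilde A+\tilde Rq|_G^2\big].
\end{align}
The measure $L_q(W)\pi(dq)$ is a multiple $p(W)$ of a normal law with covariance $\Sigma_\kappa$, and $Ep(W)=1$.
Hence
\begin{align*}
\int L_q(W)\,|\tilde A+\tilde Rq|_G^2\,\pi(dq)\ge p(W)\,\tilde R^2\tr(G\Sigma_\kappa).
\end{align*}
Integrating (\ref{eq:center}) over $\pi$, and using Fatou's lemma and (\ref{eq:RV}), we obtain (\ref{eq:local}).

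We turn to (ii).
By (\ref{eq:burk}) and (\ref{eq:unif}), (\ref{eq:proc}) is a procedure with gauge $\nu$, and all moments of $W_K=(Z_\tau-uY_\tau)/\sqrt K$ and $O_K$ are bounded in $K$ and $u$.
Since $N/\nu=K+E_uO_K$, we have
\begin{align*}
K^{3/2}\rho=-W_K(O_K-E_uO_K)\frac{K^2}{(K+O_K)(K+E_uO_K)}+O(K^{-1/2}).
\end{align*}
The variables $W_K$ and $O_K$ are asymptotically independent, by a standard argument.
Replacing $\tau$ by $\sigma'=\sigma(K-\sqrt K)$ changes $W_K$ by $o_P(1)$.
Given $\mathcal F_{\sigma'}$, the variable $O_K$ has the law of $O_x$ at $x=K-Y_{\sigma'}$, and this level tends to infinity in probability.
Proposition \ref{pr:ren} now gives
\begin{align}
\label{eq:rholim}
K^2N\,E_u[\rho\rho\tp]\to\nu V\Sigma=Vg^{-1}
\end{align}
pointwise and boundedly on $U$.

For the bias, write $1/Y_\tau=1/K-\chi_K(O_K)/K^2$ with $\chi_K(r)=Kr/(K+r)$, and put $\omega_K(u)=E_u\chi_K(O_K)$.
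Since $\hat u^a-u^a=\Sigma^{ab}l_b[\tau]/Y_\tau$, formula (\ref{eq:diff}) gives
\begin{align}
\label{eq:bias}
K^2b=-\Sigma\nabla\omega_K+E_u\gamma(\hat u).
\end{align}
We have $\omega_K\to\omega$ and $E_u\gamma(\hat u)\to\Sigma\nabla\omega$, pointwise and boundedly.
So $K^2b\to0$ in the sense of distributions, and the procedure is in $\mathcal C_2$.
Equality follows from (\ref{eq:res}) and (\ref{eq:rholim}).

It remains to prove (iii).
All moments of $\tau$ are bounded in $u$, so $b$ is smooth and (\ref{eq:wolf}) holds everywhere.
By (\ref{eq:rholim}), it suffices to show that $K^2b\to0$ locally in $C^1$.
Taylor's formula and (\ref{eq:wald}) give, uniformly in $u$,
\begin{align*}
\partial_aE_u\gamma(\hat u)=E_u\{(\gamma(\hat u)-\gamma(u))\,l_a[\tau]\}=\partial_a\gamma(u)+O(K^{-1/2}).
\end{align*}
By (\ref{eq:bias}) and the Arzel\`a-Ascoli theorem, we therefore need only bound $\omega_K$ in $C^3$ near each point $u_0$.

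We use a contraction argument of Harris type (compare Hairer and Mattingly (2011)).
If $d>0$, all levels and states below are multiples of $d$.
For $x\ge0$ and $L>0$, the sequence $(O_{x+jL})_{j\ge0}$ is a Markov chain.
Its kernel $\Pi_u(r,\cdot)$ is the law of $O_{L-r}$.
For signed measures put $\|\mu\|=\int e^{cr}|\mu|(dr)$, with $c$ as in (\ref{eq:unif}), and let $\mu_0$ be the limiting law of the overshoot at $u_0$.
We claim that, for some $L$ and all $u$ in a ball about $u_0$,
\begin{align}
\label{eq:contr}
\|\Pi_u(r,\cdot)-\mu_0\|\le\tfrac12e^{cr}\qquad\text{for all }r>0.
\end{align}
The left side is at most $e^{c(r-L)}+2C_0$.
This suffices when $e^{cL}\ge4$ and $e^{cr}\ge8C_0$.
The remaining $r$ form a bounded set, and we take $L$ beyond it.
For these $r$, the Cauchy-Schwarz inequality bounds the square of the left side by $2C_0$ times the total mass of $|\Pi_u(r,\cdot)-\mu_0|$.
At $u=u_0$ this mass is uniformly small for large $L$, by Proposition \ref{pr:ren}.
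We fix such an $L$.
The mass remains uniformly small for $u$ near $u_0$, because $P_u\to P_{u_0}$ in total variation on $\mathcal F_{\sigma(L)}$ by Scheff\'e's lemma.
This proves (\ref{eq:contr}).

By (\ref{eq:contr}), $\|\mu\Pi_u\|\le\frac12\|\mu\|$ whenever $\int d\mu=0$.
Write $K=x+j_0L$ with $0\le x<L$ and an integer $j_0$, and put
\begin{align*}
D_j(u)=E_u\chi_K(O_{x+(j+1)L})-E_u\chi_K(O_{x+jL}).
\end{align*}
Since $0\le\chi_K(r)\le r$, we have $\|D_j\|_{C^0}\le C2^{-j}$ on the ball.
Repeated use of (\ref{eq:diff}) and (\ref{eq:unif}) gives $\|E_u\chi_K(O_{x'})\|_{C^4}\le C(1+x')^4$ for all $x'\ge0$.
These constants do not depend on $K$.
The interpolation inequality on a ball now yields
\begin{align*}
\|D_j\|_{C^3}\le C\|D_j\|_{C^0}^{1/4}\|D_j\|_{C^4}^{3/4}\le C2^{-j/4}(1+j)^3.
\end{align*}
So $\omega_K=E_u\chi_K(O_x)+\sum_{j<j_0}D_j$ is bounded in $C^3$, as required.
\end{proof}

Suppose that the walk is regular and that the correction in (\ref{eq:proc}) is omitted.
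The same proof gives $K^2b\to-\gamma$ and
\begin{align*}
K^2\Delta_K\to Vg^{-1}-(\partial\gamma)g^{-1}-g^{-1}(\partial\gamma)\tp.
\end{align*}
This evaluates, for the first passage rule, the remainder of the uncorrected maximum likelihood estimator studied by Kumon, Takemura and Takeuchi (2011).
It also explains the class $\mathcal C_2$, since a bias of order $K^{-2}$ changes the loss at the same order.

We say that $y$ is \textit{skip-free} if $d>0$ and $y\in\{d,0,-d,-2d,\dots\}$ almost surely.
The preceding results combine into the following classification.

\begin{theorem}
\label{th:tri}
For a given model, gauge and coordinate system, exactly one of the following cases occurs.
\begin{quote}
(i) $\Lambda\not\equiv0$.
The minimum over $\mathcal C_1$ of $\liminf K\int w\tr(g\Delta_K)\,du$ is $\int w\Lambda/\nu\,du$, which is positive for some $w$.

(ii) $\Lambda\equiv0$ and $y$ is not skip-free.
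The minimum over $\mathcal C_2$ of $\liminf K^2\int w\tr(g\Delta_K)\,du$ is $m\int wV\,du$, which is positive for every $w\not\equiv0$.

(iii) $\Lambda\equiv0$ and $y$ is skip-free.
The procedure (\ref{eq:proc}) is unbiased and has $\Delta_K\equiv0$.
\end{quote}
A model which is not totally $e$-umbilic is in case (i) for every gauge and every coordinate system.
\end{theorem}

\begin{proof}
The minima are given by Theorems \ref{th:first} and \ref{th:second}.
By Proposition \ref{pr:ren}, $V(u)=0$ if and only if $d>0$ and $H=d$ almost surely.
Since $H=Y_1$ when $Y_1>0$, this holds exactly when $y$ is skip-free, a condition which does not depend on $u$.
In that case $Y_\tau=K+d$ and $\omega=d$.
Hence $\gamma=0$, $\rho=0$ and $b=0$, and (\ref{eq:wolf}) gives $\Delta_K=0$.
The last assertion follows from $\Lambda\ge|k|^2$.
\end{proof}

\section{Examples}

In each example $U$ is a relatively compact domain in the parameter region described.

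\subsection{von Mises-Fisher model}

Let $x$ and $\xi$ lie on the unit sphere of $\mathbb R^{m+1}$, and let the density be proportional to $\exp(r\,\xi\cdot x)$ with known $r>0$.
Then $Ex=r^\dagger\xi$ for a constant $r^\dagger>0$, and $\mathcal L$ is the space of linear functions of $x$.
On the hemisphere $\xi^{m+1}>0$, Theorem \ref{th:lin} applies with
\begin{align*}
y=x_{m+1},\qquad z^a=x_a,\qquad u^a=\xi^a/\xi^{m+1},\qquad \nu=1/(r^\dagger\xi^{m+1}).
\end{align*}
Up to constant factors, these are the gauge and coordinates chosen by Kumon, Takemura and Takeuchi (2011).
The variable $y$ has a density, so (\ref{eq:proc}) satisfies (\ref{eq:main}) with $V>0$.
No procedure in $\mathcal C_2$ improves their order $O(K^{-2})$ to $o(K^{-2})$ uniformly on any open set.

\subsection{Hyperboloid model}

Let $x$ and $\xi$ lie on the sheet $x*x=1$, $x_1>0$, where $\xi*x=\xi^1x_1-\sum_{i\ge2}\xi^ix_i$.
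Let the density with respect to the invariant measure be proportional to $\exp(-r\,\xi*x)$ with known $r>0$.
Again $Ex$ is a positive multiple of $\xi$, and $\mathcal L$ consists of the linear functions.
The choice $y=x_1$, $z^a=x_{a+1}$ gives the coordinates $u^a=\xi^{a+1}/\xi^1$ on the whole model.
Since $y\ge1$, the series in (\ref{eq:V}) vanishes.
In terms of the cumulants $\kappa_j$ of $y$,
\begin{align*}
V=\frac{\kappa_1^2}{12}+\frac{\kappa_2}2+\frac{\kappa_3}{3\kappa_1}-\frac{\kappa_2^2}{4\kappa_1^2}.
\end{align*}
For $m=2$ the potential is $-r-\log r$ up to a constant, with $r^2=\theta*\theta$.
Writing $e=\xi^1$ and differentiating in $\theta^1=-re$, we obtain
\begin{align*}
\kappa_1=\frac{e(r+1)}r,\qquad
\kappa_2=\frac{e^2(r+2)-(r+1)}{r^2},\qquad
\kappa_3=\frac{e^3(3r+8)-3e(r+2)}{r^3}.
\end{align*}
The optimal constant in (\ref{eq:main}) is thus a rational function of $r$ and $\xi^1$.

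\subsection{Lattice models}

Let $x_0$ be Poisson with mean $\lambda$, and let $(x_1,\dots,x_m)$ be an independent $N(\mu,I)$ vector, where $\lambda+|\mu|^2/2=1$.
The potential is constant on this model.
We may take $y=x_0$ and $z^a=x_a$, so that $u=\mu/\lambda$, $\nu=1/\lambda$ and $d=1$.
Formula (\ref{eq:V}) gives
\begin{align*}
V=\lambda(\lambda+6)/12.
\end{align*}
A lattice structure alone therefore does not remove the loss.
Case (iii) of Theorem \ref{th:tri} contains the classical efficient plans, such as fixed samples in a full exponential family, where $y=1$, and inverse multinomial sampling, where $y$ is the indicator of a cell.

\section{Discussion}

Two obstacles separate a sequential procedure from the Cram\'er-Rao bound.
The first is geometrical and costs $\Lambda/(K\nu)$.
When it is absent, the score takes the linear form (\ref{eq:lin}), and a good procedure must stop the walk $Y_t$ near a nonrandom level.
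The second obstacle is that this cannot in general be done exactly, and it costs $V/K^2$ in each direction.
A more elaborate stopping rule cannot reduce this cost, and an estimator which uses the observed overshoot cannot recover it.

Our results concern discrete time and $m\ge2$.
For $m=1$ every model is totally $e$-umbilic, and $\Lambda\equiv0$ no longer forces (\ref{eq:lin}).
We expect further terms of order $K^{-2}$ in that case.
For walks which are not regular, we have proved attainment only after averaging in $u$.
It would also be of interest to find the best constant for L\'evy processes, and to see whether $V$ governs the corresponding loss of power in the sequential tests of Kumon, Takemura and Takeuchi (2014).

\end{document}
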